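# A Sharp Entropy Bound for the Necessity of Discrete-Time O'Shea–Zames–Falb Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Seiler, Carrasco and Khong proved that an O'Shea–Zames–Falb (OZF) multiplier is necessary for a uniform gain bound on a discrete-time Lurye system when the monotone nonlinearity is replaced by finitely many periodic multiplier constraints. They identified the passage to infinitely many constraints as the obstacle to going further. We determine how far this passage is possible in terms of the entropy of the family of constraints.

(a) For bounded shift-invariant families satisfying a Slater condition, the S-procedure is lossless at zero entropy, even with uncountably many aperiodic constraints.

(b) Suppose that a plant with impulse response satisfying $\sum l^2|g_l|<\infty$ has no suitable OZF multiplier. Then, for small $h$, no family of doubly hyperdominant multipliers of entropy at most $h$ implies a gain bound below $c\,h^{-2/5}$.

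(c) An explicit sixth-order plant attains this rate with multipliers of bandwidth two.

Thus the S-procedure can fail at arbitrarily small positive entropy, and the exponent $2/5$ is optimal. For the same class of plants, we also show that the Lipschitz nonlinear multipliers proposed by those authors never improve on the OZF test.

## 1 Introduction

The multipliers of O'Shea, Zames and Falb [10, 15] give a frequency-domain condition for the stability of a linear time-invariant (LTI) plant in feedback with a monotone nonlinearity. In discrete time, Willems and Brockett [14] showed that such a nonlinearity satisfies a quadratic constraint for every doubly hyperdominant matrix. This yields a much larger class of linear time-varying (LTV) multipliers. Carrasco conjectured that the OZF condition is necessary for robust stability.

Su, Seiler, Carrasco and Khong [13] approached the conjecture through the S-procedure of Megretski and Treil [9]. They showed that the LTV constraints, taken together, describe the monotone nonlinearities up to closure, although a single LTV multiplier does no better than an LTI one (see also [5]). They proved necessity when only the finitely many constraints of a given period and bandwidth are retained, and observed that an S-procedure for infinitely many constraints would prove the conjecture.

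Khong and Su [7] have such an S-procedure in continuous time for countably many forms, but these must be time-invariant. Kharitenko and Scherer [6] proved necessity for nonlinearities of arbitrary dimension. Recently, Kharitenko [4] disproved the scalar conjecture with a copositivity certificate. Hence necessity holds for finitely many periodic constraints and fails for the set of all constraints. These results do not say where the change occurs, or how many constraints are needed to improve on the OZF test by a given amount.

This paper answers both questions. We measure a family of multipliers by its entropy $h$. For permutation multipliers, this is the information needed to specify a member of the family, per displaced sample.

Firstly, we show that the S-procedure stays lossless for bounded shift-invariant families of zero entropy that satisfy a Slater condition. Secondly, for plants with $\sum l^2|g_l|<\infty$ and no suitable OZF multiplier, we prove a lower bound of order $h^{-2/5}$ on the certified gain as $h\to0$. This bound assumes no periodicity, bandedness or shift invariance of the family. Thirdly, we construct a plant that attains the bound. For slope-restricted nonlinearities, it follows that entropy $h$ raises a finite OZF margin by $O(h^{2/5})$, and that this order is attained.

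Several classical ideas are used. Gaussian rounding with a union bound comes from approximate S-lemmas such as [1]. The example uses a random covering code, as in rate-distortion theory [12]. The exponent arises from the same balance of bias and fluctuation as in kernel density estimation [11].

Section 2 collects notation and standard facts, and Section 3 formulates the problem. Section 4 contains the three results above. Section 5 treats the nonlinear multipliers that were proposed in [13] as another way of improving on the OZF test.

## 2 Notation and Preliminaries

Let $\ell_2$ be the space of real square-summable sequences on $\mathbb Z$, and let $\ell_2^{0+}$ be the subspace of sequences that vanish at negative times. The shifts are $(S_ju)_k=u_{k-j}$.

For an operator $M$, the block $M_{[n]}$ is its principal submatrix on the times $0,\dots,n-1$. For a set $\mathcal X$ of operators, put $\mathcal X_n:=\{M_{[n]}:M\in\mathcal X\}$, and let $\overline{\mathrm{co}}\,\mathcal X$ be the closed convex hull in the weak operator topology. This hull is compact if $\mathcal X$ is bounded. The Frobenius norm is $\|\cdot\|_F$.

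Let $\mathcal H$ be the set of matrices $M=(m_{kl})_{k,l\in\mathbb Z}$ with
$$m_{kl}\le0\ \ (k\ne l),\qquad \sum_l m_{kl}\ge0,\qquad \sum_k m_{kl}\ge0,\qquad m_{kk}\le1 .$$
These are the doubly hyperdominant matrices, and the last condition is a normalisation. The set $\mathcal H$ is convex and weakly closed, and its elements have norm at most $2$. It contains $I$, and $I-P$ for every permutation matrix $P$. As in [14], we allow positive row and column sums. This is needed for a strict frequency inequality at frequency zero.

By [14], $\langle Mv,w\rangle\ge0$ for all $M\in\mathcal H$ whenever $v,w\in\ell_2$ are *similarly ordered and unbiased*, that is,
$$(v_k-v_l)(w_k-w_l)\ge0\quad\text{and}\quad v_kw_k\ge0\qquad\text{for all }k,l.$$
In particular, $\langle Mw,w\rangle\ge0$.

A *plant* is an operator $G=\sum_{l\ge0}g_lS_l$ with real coefficients satisfying
$$\sum_{l\ge0} l^2|g_l|<\infty. \tag{1}$$
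All stable proper rational systems are plants. We write $\hat G(\omega)=\sum_l g_le^{-\mathrm il\omega}$, and similarly for other LTI operators. An *OZF multiplier* is an LTI element $M\in\mathcal H$. It is *suitable* for $G$ if $\mathrm{Re}\{\hat M(\omega)\hat G(\omega)\}<0$ for all $\omega$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the plant, except in Theorem 1, where they depend on the given quadratic forms.

For a finite positive symmetric measure $\mu$ on $\mathbb R/2\pi\mathbb Z$, define the real sequences
$$R_\mu(j):=\int e^{-\mathrm ij\omega}d\mu,\qquad r_\mu(j):=\int\hat G(\omega)e^{-\mathrm ij\omega}d\mu=\sum_lg_lR_\mu(j+l),$$
and put
$$D_\mu(j):=r_\mu(0)-r_\mu(j),\qquad \Delta_\mu(j):=R_\mu(0)-R_\mu(j)\ge0 .$$
If $W$ is a centred stationary process with covariance $R_\mu$ and $V=GW$, then $\mathbb E\,V_{k-j}W_k=r_\mu(j)$.

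The first lemma is the usual duality for OZF multipliers; compare [6, 16].

**Lemma 1.** *If a plant has no suitable OZF multiplier, then there is a symmetric probability measure $\mu$ with $r_\mu(0)\ge0$ and $D_\mu(j)\ge0$ for all $j$.*

**Proof.** The functions $\mathrm{Re}\{\hat M\hat G\}$ form a convex set of even continuous functions. This set is disjoint from the open cone of strictly negative functions. Separation gives a probability measure against which all of them have non-negative integral. Symmetrise this measure, and take $M=I$ and $M=I-S_j$. ∎

The second lemma is the Gaussian case of the Hanson–Wright inequality [3].

**Lemma 2.** *Let $\xi$ be a standard Gaussian vector, and let $Q$ be a square matrix with $\operatorname{tr}Q\ge a>0$. Then*
$$\mathbb P(\xi^TQ\xi\le0)\le\exp\Big(-\frac18\min\Big\{\frac{a^2}{\|Q\|_F^2},\frac a{\|Q\|}\Big\}\Big).$$

**Proof.** Diagonalise the symmetric part of $Q$, and use $-s-\frac12\log(1-2s)\le2s^2$ for $|s|\le\frac14$. This gives
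$$\mathbb E\,e^{-\theta\xi^TQ\xi}\le\exp(-\theta a+2\theta^2\|Q\|_F^2)\qquad\text{for }0\le\theta\le1/(4\|Q\|).$$
Take $\theta=\frac14\min\{a/\|Q\|_F^2,\,1/\|Q\|\}$. ∎

We also need a truncation estimate. Let $W$ be any process with $\mathbb EW_k^2\le2$ for all $k$, and let $V=GW$. Let $v,w$ equal $V,W$ on $\{0,\dots,n-1\}$ and vanish elsewhere. Truncating $S_lW$ and shifting $w$ give different results at no more than $2l$ times. Hence, uniformly in $n$,
$$\big(\mathbb E\|v-Gw\|^2\big)^{1/2}\le2\sum_l\sqrt l\,|g_l|\le C. \tag{2}$$

## 3 Problem Formulation

Consider the Lurye system
$$v=Gw+e,\qquad w_k=N(v_k),$$
where $G$ is a plant and $N$ is non-decreasing with $N(0)=0$. Following [13], we replace the nonlinearity by some of the quadratic constraints that it satisfies.

**Definition 1.** A *family* is a non-empty set $\mathcal X\subset\mathcal H$. Its relation is
$$\mathcal G(\mathcal X):=\{(v,w)\in\ell_2^{0+}\times\ell_2^{0+}:\langle Mv,w\rangle\ge0\text{ for all }M\in\mathcal X\}.$$
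The *certified gain* $\gamma(G,\mathcal X)$ is the least $\gamma$ such that $\|w\|\le\gamma\|v-Gw\|$ on $\mathcal G(\mathcal X)$. It is infinite if there is no such $\gamma$.

This is the best gain bound that follows from the constraints in $\mathcal X$ by any argument. In particular, the argument may choose a different multiplier for each pair of signals. For $t\ge0$,
$$\frac1{\gamma(G+t,\mathcal X)}\le\frac1{\gamma(G,\mathcal X)}\le\frac1{\gamma(G+t,\mathcal X)}+t. \tag{3}$$
The first inequality holds because $(v,w)\in\mathcal G(\mathcal X)$ implies $(v+tw,w)\in\mathcal G(\mathcal X)$. The second is the triangle inequality.

**Definition 2.** The *entropy* of a family is
$$h(\mathcal X):=\liminf_{n\to\infty}\frac{\log(2|\mathcal X_n|)}{\min_{M\in\mathcal X}\operatorname{tr}M_{[n]}} .$$
The quotient is taken to be infinite if $\mathcal X_n$ is infinite or the denominator vanishes.

For $M=I-P$, the trace of $M_{[n]}$ counts the samples in $\{0,\dots,n-1\}$ that $P$ moves. The family used in [13, Theorem 4] consists of the non-zero matrices $I-P$ with $P$ of a given period and bandwidth. It is finite and has entropy zero.

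The problem is to determine how small $\gamma(G,\mathcal X)$ can be in terms of $h(\mathcal X)$, when $G$ has no suitable OZF multiplier. As in [13, Theorem 4], this question concerns the relation $\mathcal G(\mathcal X)$. The signals that witness a lower bound need not come from a static nonlinearity.

## 4 Main Results

We treat zero entropy first and then prove the lower bound. The third subsection gives the matching example, and the fourth restates both bounds for slope margins.

### 4.1 A Lossless S-Procedure at Zero Entropy

In the next theorem, signals take values in a fixed space $\mathbb R^m$, and $\sigma_\Pi(f):=\langle\Pi f,f\rangle$.

**Theorem 1.** *Let $T$ be a positive integer, and let $\Pi_0$ be bounded, self-adjoint and $T$-periodic. Let $\mathcal F$ be a non-empty bounded set of self-adjoint operators with $S_{-T}\mathcal FS_T\subset\mathcal F$. Assume that*

*(A1) for each $\Pi\in\overline{\mathrm{co}}\,\mathcal F$ there is $f\in\ell_2^{0+}$ with $\sigma_\Pi(f)>0$;*

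*(A2) $\liminf_{n\to\infty}n^{-1}\log|\mathcal F_n|=0$.*

*Then the following statements are equivalent.*

*(i) $\sigma_{\Pi_0}(f)\le0$ for every $f\in\ell_2^{0+}$ that satisfies $\sigma_\Pi(f)\ge0$ for all $\Pi\in\mathcal F$.*

*(ii) There are $\alpha\ge0$ and $\Pi\in\overline{\mathrm{co}}\,\mathcal F$ with $\sigma_{\Pi_0}+\alpha\sigma_\Pi\le0$ on $\ell_2^{0+}$.*

Assumption (A1) follows from the Slater condition that $\inf_{\Pi\in\mathcal F}\sigma_\Pi(f^*)>0$ for some $f^*\in\ell_2^{0+}$. The theorem therefore contains [13, Lemma 6].

**Proof.** Clearly (ii) implies (i). Suppose that (ii) fails. The set
$$\mathcal K:=\{s\Pi_0+(1-s)\Pi:\ 0\le s\le1,\ \Pi\in\overline{\mathrm{co}}\,\mathcal F\}$$
is convex and weakly compact. Each of its quadratic forms is positive at some finitely supported $f\in\ell_2^{0+}$. For $s=0$ this is (A1), and for $s>0$ it is the failure of (ii).

By compactness, finitely many signals $f_1,\dots,f_p$ suffice. The compact convex set $\{(\sigma_\Pi(f_a))_{a=1}^p:\Pi\in\mathcal K\}$ can thus be strictly separated from $(-\infty,0]^p$. The separating functional has non-negative coefficients. After rescaling the $f_a$, we obtain
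$$\sum_{a=1}^p\sigma_\Pi(f_a)\ge1\qquad\text{for all }\Pi\in\mathcal K. \tag{4}$$

Let the $f_a$ be supported in $\{0,\dots,n_0-1\}$. For large $n$, put $K=\lfloor(n-n_0)/T\rfloor$ and
$$f=\Lambda\xi:=\sum_{a=1}^p\sum_{\tau=0}^{K-1}\xi_{a\tau}S_{\tau T}f_a,$$
where the $\xi_{a\tau}$ are independent standard Gaussian variables. Young's inequality gives $\|\Lambda\|\le C$, uniformly in $n$.

For $\Pi\in\mathcal F\cup\{\Pi_0\}$, the $pK\times pK$ matrix $Q=\Lambda^*\Pi\Lambda$ satisfies $\|Q\|\le C$ and $\|Q\|_F^2\le CK$. Shift invariance and (4) give $\operatorname{tr}Q\ge K$. By Lemma 2,
$$\mathbb P(\sigma_\Pi(f)\le0)\le e^{-cK}.$$

The value $\sigma_\Pi(f)$ depends on $\Pi$ only through $\Pi_{[n]}$. By (A2), we can choose $n$ with $(|\mathcal F_n|+1)e^{-cK}<1$. Some realisation of $f$ then makes $\sigma_{\Pi_0}$ and all the constraints positive. Hence (i) fails. ∎

**Corollary 1.** *Let $G$ be a plant, and let $\mathcal X$ be a family with $S_{-1}\mathcal XS_1\subset\mathcal X$ and $h(\mathcal X)=0$. Then $\gamma(G,\mathcal X)<\infty$ if and only if $\overline{\mathrm{co}}\,\mathcal X$ contains an OZF multiplier suitable for $G$.*

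**Proof.** If $M$ is such a multiplier, then there is $\epsilon>0$ such that, on $\mathcal G(\mathcal X)$,
$$0\le\langle Mv,w\rangle\le-\epsilon\|w\|^2+2\|v-Gw\|\,\|w\|.$$
The gain is therefore finite.

Conversely, let $\gamma=\gamma(G,\mathcal X)<\infty$. Apply Theorem 1 with $T=1$, $f=(v,w)$, the objective $\|w\|^2-\gamma^2\|v-Gw\|^2$ and the constraints $\langle Mv,w\rangle\ge0$.

Assumption (A2) holds because $\operatorname{tr}M_{[n]}\le n$. For some $n$ we have $\operatorname{tr}M_{[n]}\ge1$ on $\mathcal X$, and hence on $\overline{\mathrm{co}}\,\mathcal X$. So (A1) holds, with $v=w$ a unit pulse at a time $k\ge0$ where $m_{kk}>0$.

Setting $v=Gw$ in (ii) gives $\alpha>0$ and $M\in\overline{\mathrm{co}}\,\mathcal X$ with
$$\alpha\langle MGw,w\rangle\le-\|w\|^2\qquad\text{for all }w\in\ell_2^{0+}.$$
We now average as in [5, 13]. The elements of $\overline{\mathrm{co}}\,\mathcal X$ that satisfy this inequality form a compact convex set. It is invariant under $M\mapsto S_{-1}MS_1$, so the Markov–Kakutani theorem gives an LTI element. For that element, the inequality extends to $\ell_2$ by shifting and density. This implies suitability. ∎

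**Remark 1.** For $A\subset\mathbb Z$ without consecutive elements, let $J_A$ be the permutation matrix that exchanges $k-1$ and $k$ for each $k\in A$. Consider the family consisting of $I$ and all $I-J_A$ with
$$A=\{k:\lfloor\alpha k+\beta\rfloor>\lfloor\alpha(k-1)+\beta\rfloor\},\qquad \tfrac13\le\alpha\le\tfrac12,\quad0\le\beta<1 .$$
It is shift-invariant and has uncountably many aperiodic members. A block is determined by the position of $(\alpha,\beta)$ relative to $O(n^2)$ lines, so $|\mathcal X_n|=O(n^4)$. The traces grow linearly, and Corollary 1 applies.

### 4.2 A Lower Bound on the Certified Gain

The measure in Lemma 1 may have atoms. In that case, quadratic forms of the corresponding Gaussian process need not concentrate. The next lemma replaces it by a measure with density of order at most $1/x$, at a cost of order $x^2$, and makes all its inequalities strict.

**Lemma 3.** *Let $G$ be a plant with no suitable OZF multiplier, and suppose that $\hat G(\omega)\notin[0,\infty)$ for all $\omega$. There are constants $C_0,C$ with the following property. For every sufficiently small $x>0$, there is a symmetric measure $\nu$, with mass in $[\frac12,2]$ and density at most $C/x$, such that*
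$$D_\nu(j)+C_0x^2\Delta_\nu(j)\ge x^2\qquad\text{for all }j\ne0. \tag{5}$$

Appendix A contains the proof.

**Theorem 2.** *Let $G$ be a plant with no suitable OZF multiplier. There are $C,h_0>0$, depending only on $G$, such that for $0<h\le h_0$ and every family with $h(\mathcal X)\le h$,*
$$\gamma(G+Ch^{2/5},\mathcal X)=\infty\qquad\text{and}\qquad\gamma(G,\mathcal X)\ge C^{-1}h^{-2/5}.$$
*In particular, $\gamma(G,\mathcal X)=\infty$ if $h(\mathcal X)=0$.*

**Proof.** By (3), it suffices to prove the first assertion.

Suppose first that $\hat G(\omega_0)=a\in[0,\infty)$ for some $\omega_0$. Let $w$ be the truncation of $\cos(\omega_0k)$ to $\{0,\dots,n-1\}$, and let $v=aw$. Then $(v,w)\in\mathcal G(\mathcal X)$ and $\|w\|\to\infty$, while $\|v-Gw\|$ stays bounded by (2). Thus $\gamma(G,\mathcal X)=\infty$, and (3) gives the assertion.

Otherwise, take $\nu$ from Lemma 3 and put $t=C_0x^2$. Let $W$ be the centred stationary Gaussian process with covariance $R_\nu$, and let $V=(G+t)W$. Put
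$$\rho(j):=\mathbb E\,V_{k-j}W_k=r_\nu(j)+tR_\nu(j).$$
By (5), $\rho(0)-\rho(j)\ge x^2$ for $j\ne0$. The Riemann–Lebesgue lemma then gives $\rho(0)\ge x^2$.

Let $v,w$ be the truncations of $V,W$ to $\{0,\dots,n-1\}$. Fix $M\in\mathcal H$ with $\tau:=\operatorname{tr}M_{[n]}>0$. The row sums of $M_{[n]}$ are non-negative. With all indices ranging over $\{0,\dots,n-1\}$,
$$\mathbb E\langle Mv,w\rangle=\sum_k\Big[\rho(0)\sum_lm_{kl}+\sum_{l\ne k}|m_{kl}|\big(\rho(0)-\rho(k-l)\big)\Big]\ge x^2\tau. \tag{6}$$

Regard $v,w$ as vectors in $\mathbb R^n$, and write $v=\Lambda_1\xi$, $w=\Lambda_2\xi$ with $\xi$ standard Gaussian. Both processes have spectral density at most $C/x$, so $\|\Lambda_1\|^2,\|\Lambda_2\|^2\le C/x$. Hence $Q=\Lambda_2^TM_{[n]}\Lambda_1$ satisfies $\|Q\|\le C/x$. Since $\sum_l|m_{kl}|\le2m_{kk}\le2$, we also have
$$\|Q\|_F^2\le\|\Lambda_2\|^2\,\mathbb E\|M_{[n]}v\|^2\le\frac Cx\sum_k(2m_{kk})^2\,\mathbb EV_0^2\le\frac{C\tau}x .$$
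Lemma 2 now gives a constant $c_1>0$, depending only on $G$, with
$$\mathbb P(\langle Mv,w\rangle\le0)\le\exp(-c_1x^5\tau). \tag{7}$$

Choose $x=(2h/c_1)^{1/5}$. This is sufficiently small if $h_0$ is. For infinitely many $n$,
$$\log(2|\mathcal X_n|)\le2h\min_{M\in\mathcal X}\operatorname{tr}M_{[n]}.$$
For these $n$, (7) and a union bound give $(v,w)\in\mathcal G(\mathcal X)$ with probability at least $\frac12$.

By (2) and Markov's inequality, $\|v-(G+t)w\|\le C$ with probability at least $\frac34$. Moreover, $\|w\|^2$ has mean at least $n/2$ and variance at most $Cn/x^2$. So $\|w\|^2\ge n/4$ with probability tending to one.

The three events therefore occur together for arbitrarily large $n$. This proves $\gamma(G+t,\mathcal X)=\infty$, where $t=C_0(2h/c_1)^{2/5}$. ∎

### 4.3 A Plant That Attains the Bound

In this subsection we identify LTI operators with their transfer functions in the delay variable $q=e^{-\mathrm i\omega}$. Put $\Sigma:=1+q+q^2+q^3+q^4$ and
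$$G_\star:=-\frac{(3+q+q^2)\Sigma+q(1+q)^2}{2+q}=-\frac{3+5q+7q^2+6q^3+5q^4+2q^5+q^6}{2+q}.$$
This is a stable plant of order six, with value $-29/3$ at $q=1$.

Let $M_0:=(I-S_1)+(I-S_2)=(1-q)(2+q)$. Then
$$-M_0G_\star=3(1-q^5)+(2q-q^4-q^6)+(2q^2-q^3-q^7).$$
Taking real parts and using $\cos\omega+\cos2\omega\ge-\frac98$ gives
$$\mathrm{Re}\{M_0G_\star\}=-|1-q^5|^2\big(\tfrac32+\cos\omega+\cos2\omega\big)\le-\tfrac38|1-q^5|^2. \tag{8}$$

The first lemma places $G_\star$ on the boundary of the OZF test.

**Lemma 4.** *The plant $G_\star-t$ has a suitable OZF multiplier if and only if $t>0$.*

**Proof.** At each of the four roots of $\Sigma$ we have $G_\star=-q^2|1+q|^2/(2+q)$. Let $\mu$ give each root $q$ the mass $|2+q|^2/|1+q|^2$. Then
$$r_\mu(j)=-\sum_{\Sigma(q)=0}(q+2q^2)q^j .$$
This equals $3,3,3,-7,-2$ for $j\equiv0,1,2,3,4\pmod5$, respectively. It follows that $\int\mathrm{Re}\{\hat M\hat G_\star\}\,d\mu\ge0$ for every OZF multiplier $M$. Since $\mathrm{Re}\,\hat M\ge0$, no multiplier is suitable when $t\le0$.

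For $t>0$, (8) shows that $\mathrm{Re}\{M_0(G_\star-t)\}$ is negative except at $q=1$, where it vanishes. Near $q=1$, $\mathrm{Re}\{G_\star-t\}$ is negative. Hence $(M_0+\eta I)/3$ is suitable for small $\eta>0$. ∎

By (8), signals with large gain must be nearly $5$-periodic. To study them, we use the polynomials
$$F:=\tfrac1{11}(2+q-4q^2-7q^3),\qquad\tilde F:=-1+q-2q^2 .$$
Direct multiplication shows that $(2+q)F=-q^2(1+q)^2$ and $F\tilde F=1$ at the roots of $\Sigma$. In particular, $F=qG_\star$ at these roots.

**Lemma 5.** *For all $u\in\ell_2$,*
$$\sum_k|u_k(Fu)_k|+\|\Sigma u\|^2\ge c\|u\|^2.$$

**Proof.** First let $u$ be a non-zero sequence on $\mathbb Z/5\mathbb Z$ with zero sum, and put $y=Fu$. Then $u=\tilde Fy$, so $y$ is also non-zero with zero sum.

We claim that the supports of $u$ and $y$ meet. Each has at least two points. If they were disjoint, one of the two sequences would be a multiple of a difference $\delta_a-\delta_b$ of unit pulses. The coefficient vectors of $11F$ and $\tilde F$ are
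$$(2,1,-4,-7,0)\qquad\text{and}\qquad(-1,1,-2,0,0).$$
In each, the first entry differs from all the others. The other sequence is therefore non-zero at $a$, which is a contradiction.

Now consider
$$\sum_{k=0}^4\big(|u_k(Fu)_k|+(\Sigma u)_k^2\big)$$
as a function of $(u_{-4},\dots,u_4)\in\mathbb R^9$. If it vanishes, these nine numbers are part of a $5$-periodic sequence with zero sum. By the claim, they are all zero. By compactness and homogeneity, the function is at least $c\sum_{k=-4}^4u_k^2$. Sum this inequality over all translates. ∎

The next lemma concerns the numbers
$$d_k:=(w_k-w_{k-1})(v_{k-1}-v_{k-2}).$$
They give the effect of inserting transpositions into a delay. With $J_A$ as in Remark 1,
$$\langle(I-J_AS_1)v,w\rangle=\langle(I-S_1)v,w\rangle+\sum_{k\in A}d_k. \tag{9}$$

**Lemma 6.** *There is $\epsilon_0>0$ with the following property. Let $(v,w)\in\mathcal G(\{I,I-S_1,I-S_2\})$ satisfy $\|w\|=1$ and $\epsilon:=\|v-G_\star w\|\le\epsilon_0$. Then*
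$$\langle(I-S_1)v,w\rangle\le4\epsilon,\qquad\sum_kd_k\le4\epsilon, \tag{10}$$
$$\sum_k|d_k-d_{k-5}|\le C\sqrt\epsilon,\qquad\sum_k|d_k|\ge c. \tag{11}$$

**Proof.** Assume $\epsilon\le1$. Put $e=v-G_\star w$ and $p_j=\langle(I-S_j)v,w\rangle\ge0$ for $j=1,2$. By (8) and $\|M_0\|\le4$,
$$p_1+p_2+\tfrac38\|(I-S_5)w\|^2\le4\epsilon. \tag{12}$$

Let $u=(I-S_1)w$ and $y=S_1(I-S_1)v$, so that $d_k=u_ky_k$. Then $\sum_kd_k=p_2-2p_1$, and (10) follows.

We have $\|u\|,\|y\|\le C$. By (12) and $v=G_\star w+e$, both $\|(I-S_5)u\|$ and $\|(I-S_5)y\|$ are at most $C\sqrt\epsilon$. The Cauchy–Schwarz inequality gives the first part of (11).

Since $G_\star+29/3$ is $1-q$ times a stable rational function,
$$0\le\langle v,w\rangle\le-\tfrac{29}3+C\|u\|+\epsilon .$$
Hence $\|u\|\ge c$.

Similarly, $qG_\star-F$ is $\Sigma$ times a stable rational function, and $\Sigma u=(I-S_5)w$. As $y=qG_\star u+q(1-q)e$, (12) gives $\|y-Fu\|\le C\sqrt\epsilon$. By Lemma 5,
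$$\sum_k|d_k|\ge c\|u\|^2-C\sqrt\epsilon.$$
The second part of (11) follows when $\epsilon_0$ is small. ∎

A family of small entropy cannot reproduce all the signs of the $d_k$, but it can correlate with them. The following covering code is constructed in Appendix B.

**Lemma 7.** *For $0<\beta\le\frac14$, there are an integer $K$ and a set $\mathcal W=-\mathcal W\subset\{-1,1\}^K$, containing $(1,\dots,1)$, such that*
$$|\mathcal W|\le e^{11\beta^2K}\qquad\text{and}\qquad\max_{s\in\mathcal W}\langle s,z\rangle\ge\beta\|z\|_1\quad\text{for all }z\in\mathbb R^K .$$

**Theorem 3.** *For each integer $L\ge2$, there is a shift-invariant family $\mathcal X^L$, consisting of $I$ and matrices $I-P$ with $P$ a permutation matrix of bandwidth at most two, such that*
$$h(\mathcal X^L)\le3L^{-5}\qquad\text{and}\qquad\gamma(G_\star,\mathcal X^L)\le CL^2 .$$
*Consequently, for all sufficiently small $h>0$,*
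$$c\,h^{-2/5}\le\inf_{\mathcal X:\,h(\mathcal X)\le h}\gamma(G_\star,\mathcal X)\le C\,h^{-2/5}. \tag{13}$$

**Proof.** Take $K$ and $\mathcal W$ from Lemma 7 with $\beta=L^{-2}$. Call $s\in\{-1,1\}^{\mathbb Z}$ *admissible* if $(s_{bK},\dots,s_{bK+K-1})\in\mathcal W$ for every $b\in\mathbb Z$. Define
$$A(s,a):=\{a+5m:\ m\in\mathbb Z,\ s_{\lfloor m/L\rfloor}=1\},$$
$$\mathcal X^L:=\{I,\ I-S_2\}\cup\{I-J_{A(s,a)}S_1:\ s\text{ admissible},\ a\in\mathbb Z\}.$$
This family is shift-invariant and has bandwidth two. The choice $s\equiv-1$ shows that it contains $I-S_1$.

*Entropy.* The offset $a$ can be reduced modulo $5LK$ by shifting $s$. The block of $I-J_AS_1$ is determined by $A\cap[0,n]$, which involves at most $n/(5LK)+2$ codewords. Thus
$$|\mathcal X^L_n|\le2+5LK\,|\mathcal W|^{\,n/(5LK)+2}.$$
The fixed points of $J_AS_1$ are the times $k-1$ with $k\in A$. So every block has trace at least $\frac45n-1$, and
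$$h(\mathcal X^L)\le\frac{11\beta^2}{4L}\le3L^{-5}.$$

*Gain.* Let $(v,w)\in\mathcal G(\mathcal X^L)$ with $\|w\|=1$, and put $\epsilon=\|v-G_\star w\|$. We must show that $\epsilon\ge cL^{-2}$, so we may assume $\epsilon\le\epsilon_0$.

By (9) and (10), each set $A=A(s,a)$ satisfies $\sum_{k\in A}d_k\ge-4\epsilon$. Its complement is the disjoint union of $A(-s,a)$ and four residue classes modulo $5$. These are five sets of the same kind, so (10) also gives $\sum_{k\in A}d_k\le24\epsilon$.

Put $z_{a,b}:=\sum_{m=bL}^{bL+L-1}d_{a+5m}$. For every admissible $s$,
$$\sum_bs_bz_{a,b}=\sum_{k\in A(s,a)}d_k-\sum_{k\in A(-s,a)}d_k\le28\epsilon .$$
All these sums converge absolutely. Choosing each codeword of $s$ by Lemma 7 gives
$$\beta\sum_b|z_{a,b}|\le28\epsilon. \tag{14}$$

Any real numbers $y_1,\dots,y_L$ satisfy
$$\Big|\sum_my_m\Big|\ge\sum_m|y_m|-L\sum_{m\ge2}|y_m-y_{m-1}| .$$
This is clear if they have a common sign, and otherwise the right-hand side is non-positive. Apply it to each $z_{a,b}$, sum (14) over $a=0,\dots,4$, and use (11). The result is
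$$c-CL\sqrt\epsilon\le140L^2\epsilon .$$
Hence $L^2\epsilon$ is bounded below by a positive constant, as required.

The upper bound in (13) follows with $L=\lceil(3/h)^{1/5}\rceil$. The lower bound follows from Lemma 4 and Theorem 2. ∎

**Remark 2.** The zero in (A2) cannot be replaced by any positive number. The family $\mathcal X^L$ has the Slater point $v=w=2\delta_0+\delta_1$. Indeed, none of its permutations fixes both $0$ and $1$, so
$$\langle(I-P)w,w\rangle=\tfrac12\|w-Pw\|^2\ge\tfrac12.$$
With the forms used in Corollary 1, statement (i) holds for $G_\star$. Statement (ii) fails, since the proof of that corollary would turn it into a suitable OZF multiplier.

The periodic members of $\mathcal X^L$ form a countable, weakly dense subset, so they define the same relation. The extension of the S-procedure discussed in [13, Remark 2] therefore fails for countably many periodic constraints of bandwidth two and arbitrarily small entropy. We do not claim that it fails for every family of positive entropy.

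**Remark 3.** Theorem 2 would be false if the trace in Definition 2 were replaced by $n$. The family of all $I-P$ with $P$ a single transposition has only $O(n^2)$ blocks. Its relation consists of the similarly ordered and unbiased pairs, so it is contained in $\mathcal G(\mathcal X^L)$. It therefore certifies a finite gain for $G_\star$.

### 4.4 Slope Margins

If $N$ has slopes in $[0,\kappa]$, then $(v-w/\kappa,w)$ is similarly ordered and unbiased. A family thus certifies the slope $\kappa$ when $\gamma(G-1/\kappa,\mathcal X)<\infty$. Let $\kappa_G(h)$ be the supremum of the slopes certified by families of entropy at most $h$. Let $\kappa_{\rm OZF}$ be the supremum of the $\kappa>0$ for which $G-1/\kappa$ has a suitable OZF multiplier.

**Corollary 2.** *For every plant with $\kappa_{\rm OZF}<\infty$ and all sufficiently small $h\ge0$,*
$$\kappa_{\rm OZF}\le\kappa_G(h)\le\kappa_{\rm OZF}+Ch^{2/5}.$$
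*For the strictly proper plant $G=G_\star+\frac32$, we have $\kappa_{\rm OZF}=\frac23$ and $\kappa_G(h)\ge\frac23+ch^{2/5}$ for all sufficiently small $h$.*

**Proof.** A single suitable OZF multiplier is a family of entropy zero. This gives the first inequality.

Suitability is an open condition, so $G-1/\kappa_{\rm OZF}$ has no suitable multiplier. Theorem 2 and (3) give
$$1/\kappa_G(h)\ge1/\kappa_{\rm OZF}-Ch^{2/5}$$
for small $h>0$. The case $h=0$ follows by monotonicity.

For $G=G_\star+\frac32$, Lemma 4 gives $\kappa_{\rm OZF}=\frac23$. By (13) and (3), some family of entropy at most $h$ satisfies $\gamma(G_\star+ch^{2/5},\mathcal X)<\infty$. This gives the last assertion. ∎

**Remark 4.** The loop with $G_\star+\frac32$ is well-posed because the plant is strictly proper. The usual homotopy argument [8] turns the certified gain into uniform robust stability for slopes slightly above $\frac23$. This plant is therefore another counterexample to the Carrasco conjecture, which was first disproved in [4]. It can be verified by hand.

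## 5 A Limitation of Nonlinear Multipliers

Theorem 6 of [13] gives a stability condition with a fixed nonlinear multiplier. It was suggested there that this condition might hold for a plant that fails the OZF test. Gaussian signals rule this out for plants satisfying (1). The proof uses Bussgang's identity [2].

**Theorem 4.** *Let $G$ be a plant, and let $M$ be a non-negative multiple of an element of $\mathcal H$. Let $\phi_0$ and $\psi_k$, $k\in\mathbb Z$, be real functions with a common Lipschitz constant, such that $x\phi_0(x)\ge0$ and $x\psi_k(x)\ge0$ for all $x$. Define*
$$(\Phi v)_k:=\sum_lm_{kl}\phi_0(v_l)+\psi_k(v_k).$$
*If $\langle\Phi(Gw),w\rangle\le-\epsilon\|w\|^2$ for some $\epsilon>0$ and all $w\in\ell_2^{0+}$, then $G$ has a suitable OZF multiplier.*

**Proof.** Suppose not, and take $\mu$ from Lemma 1. Let $W$ be the centred stationary Gaussian process with covariance $R_\mu$, and let $V=GW$. Let $v,w$ be their truncations to $\{0,\dots,n-1\}$.

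Each of the functions $f=\phi_0,\psi_k$ vanishes at zero. Gaussian regression gives
$$\mathbb E[f(V_l)W_k]=a_f\,r_\mu(k-l),\qquad a_f:=\frac{\mathbb E[V_0f(V_0)]}{\mathbb EV_0^2}\ge0,$$
where $a_f:=0$ if $V=0$. Grouping terms as in (6), we obtain $\mathbb E\langle\Phi v,w\rangle\ge0$.

The map $\Phi$ is Lipschitz on $\ell_2$, and $\mathbb E\|w\|^2=n$. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E\langle\Phi(Gw),w\rangle\ge-O(\sqrt n).$$
The hypothesis bounds the same expectation above by $-\epsilon n$. This is a contradiction for large $n$. ∎

## 6 Conclusion

The necessity theorem of [13] extends from finitely many periodic constraints to every family of zero entropy, and it can fail at arbitrarily small positive entropy. For a plant that satisfies (1) and fails the OZF test, certifying a large gain bound $\gamma$ requires entropy at least of order $\gamma^{-5/2}$. For the plant $G_\star$, entropy of this order suffices. For the same class of plants, a fixed nonlinear multiplier of the form proposed in [13] gives no improvement.

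It remains open which exponents other than $2/5$ occur for individual plants on the boundary of the OZF test. A continuous-time counterpart is also open.

## References

[1] A. Ben-Tal, A. Nemirovski and C. Roos. Robust solutions of uncertain quadratic and conic-quadratic problems. *SIAM Journal on Optimization*, 13, 2002.

[2] J. J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. Technical Report 216, Research Laboratory of Electronics, MIT, 1952.

[3] D. L. Hanson and F. T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. *Annals of Mathematical Statistics*, 42, 1971.

[4] A. Kharitenko. Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails. arXiv:2607.23599, 2026.

[5] A. Kharitenko and C. W. Scherer. Time-varying Zames–Falb multipliers for LTI systems are superfluous. *Automatica*, 147, 2023.

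[6] A. Kharitenko and C. W. Scherer. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. *IEEE Transactions on Automatic Control*, 69, 2024.

[7] S. Z. Khong and L. Su. On the necessity and sufficiency of the Zames–Falb multipliers for bounded operators. arXiv:2009.13571.

[8] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42, 1997.

[9] A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *Journal of Mathematical Systems, Estimation, and Control*, 3, 1993.

[10] R. P. O'Shea and M. I. Younis. A frequency-time domain stability criterion for sampled-data systems. *IEEE Transactions on Automatic Control*, 12, 1967.

[11] M. Rosenblatt. Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics*, 27, 1956.

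[12] C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, Part 4, 1959.

[13] L. Su, P. Seiler, J. Carrasco and S. Z. Khong. On the necessity and sufficiency of discrete-time O'Shea–Zames–Falb multipliers. *Automatica*, 150, 2023. Statement numbers refer to the preprint arXiv:2112.07456.

[14] J. C. Willems and R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Transactions on Automatic Control*, 13, 1968.

[15] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.

[16] J. Zhang, J. Carrasco and W. P. Heath. Duality bounds for discrete-time Zames–Falb multipliers. *IEEE Transactions on Automatic Control*, 67, 2022.

## Appendix A. Proof of Lemma 3

By hypothesis, $\hat G$ has no zeros and $\hat G(0)<0$.

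**Step 1: the starting measure.** Take $\mu$ from Lemma 1. It is not the point mass at $0$, because $r_\mu(0)\ge0$. Removing an atom at $0$ leaves $D_\mu$ unchanged and increases $r_\mu(0)$. After renormalising, we may therefore assume $\mu(\{0\})=0$. This measure is fixed from now on.

There is a point $\omega_0\in\operatorname{supp}\mu$ with $\mathrm{Re}\,\hat G(\omega_0)>0$. Otherwise, $r_\mu(0)\ge0$ would force $\mathrm{Re}\,\hat G=0$ almost everywhere with respect to $\mu$. The sequence $r_\mu$ would then be odd and non-positive, hence zero. This would give $\hat G\mu=0$, which is impossible.

Since $\hat G(\omega_0)\notin[0,\infty)$, we also have $\mathrm{Im}\,\hat G(\omega_0)\ne0$.

**Step 2: smoothing.** For $0<y<1$, let $K_y(\omega)=y^{-1}(1-|\omega|/y)_+$ on $[-\pi,\pi]$. Then
$$\int K_y(\omega)e^{-\mathrm ij\omega}d\omega=\vartheta(yj),\qquad\vartheta(u):=\frac{2(1-\cos u)}{u^2}\in[0,1].$$
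We have $\vartheta(0)=1$ and $|\vartheta''|\le1$. Since $1-\vartheta\ge0$, Taylor's theorem gives $|\vartheta'|^2\le2(1-\vartheta)$.

Let $\lambda$ be a symmetric measure of mass at most one. Suppose that $s:=r_\lambda(0)>0$, and that $D_\lambda\ge-\eta$ for some $\eta\ge0$. In the identity
$$r_{\lambda*K_y}(j)=\sum_lg_lR_\lambda(j+l)\,\vartheta(y(j+l)),$$
expand $\vartheta$ about $yj$. By (1),
$$|r_{\lambda*K_y}(j)-\vartheta(yj)r_\lambda(j)|\le Cy\sqrt{1-\vartheta(yj)}+Cy^2 .$$
Using $r_\lambda(j)\le s+\eta$ and $s\le\max|\hat G|$, we obtain
$$D_{\lambda*K_y}(j)\ge s\big(1-\vartheta(yj)\big)-\eta-Cy\sqrt{1-\vartheta(yj)}-Cy^2\ge-\eta-\frac{Cy^2}s. \tag{15}$$
Since $\Delta_\lambda\le2R_\lambda(0)$, we also have
$$\Delta_{\lambda*K_y}(j)=\big(1-\vartheta(yj)\big)R_\lambda(0)+\vartheta(yj)\Delta_\lambda(j)\ge\tfrac12\Delta_\lambda(j). \tag{16}$$

**Step 3: a measure with bounded density.** We construct a fixed measure $\mu_0$ and, for each small $x$, a symmetric measure $\nu_1$ with mass in $[\frac12,1]$ and density at most $C/x$, such that
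$$D_{\nu_1}\ge-C_1x^2,\qquad\Delta_{\nu_1}\ge\tfrac12\Delta_{\mu_0}. \tag{17}$$

If $r_\mu(0)>0$, take $\mu_0=\mu$ and $\nu_1=\mu*K_x$. Then (15) and (16) give (17).

Suppose instead that $r_\mu(0)=0$. Then $r_\mu(j)\le0$ for all $j$. Put $m(y):=\mu([-y,y])$. The function
$$\big((\hat G\mu)*K_y\big)(\omega)=\frac1{2\pi}\sum_j\vartheta(yj)r_\mu(j)e^{\mathrm ij\omega}$$
has summable, non-positive Fourier coefficients. Its modulus is therefore largest at $\omega=0$, where it is at most $Cm(y)/y$.

On the other hand, $\hat G$ is continuous and has no zeros. So for small $y$, the same modulus is at least $\frac12\min|\hat G|\cdot(\mu*K_y)(\omega)$. Thus
$$\mu*K_y\le Cm(y)/y. \tag{18}$$
In particular, $m(y)>0$. Also, $\mu$ has no atoms, because
$$\mu(\{\omega\})\le y\,(\mu*K_y)(\omega)\le Cm(y)\to0\qquad\text{as }y\to0.$$

Fix $x_0>0$ with $m(x_0)\le\frac12$, and let $\mu_0$ be the restriction of $\mu$ to $|\omega|>x_0$. For small $x\le x_0$, let $\lambda$ be the restriction of $\mu$ to $|\omega|>x$. Then
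$$s=r_\lambda(0)=-\int_{|\omega|\le x}\mathrm{Re}\,\hat G\,d\mu\ge c\,m(x),\qquad r_\lambda(j)\le\int_{|\omega|\le x}|\hat G|\,d\mu .$$
Near zero,
$$|\hat G|+\mathrm{Re}\,\hat G=\frac{(\mathrm{Im}\,\hat G)^2}{|\hat G|-\mathrm{Re}\,\hat G}\le C\omega^2.$$
Hence $D_\lambda\ge-Cx^2$.

Take $y=x\sqrt{m(x)}\le x$ and $\nu_1=\lambda*K_y$. Then $y^2/s\le Cx^2$, so (15) and (16) give (17). By (18), the density of $\nu_1$ is at most $Cm(x)/y\le C/x$.

**Step 4: strict inequalities.** Choose a short interval $U$ centred at $\omega_0$, on whose closure $\mathrm{Re}\,\hat G>0$ and $\mathrm{Im}\,\hat G\ne0$. Let $\chi$ be the average of the measure $\mathbf 1_U\,d\omega/|\mathrm{Im}\,\hat G|$ and its reflection. It has bounded density, and
$$D_\chi(j)=\int_U\frac{\mathrm{Re}\,\hat G}{|\mathrm{Im}\,\hat G|}(1-\cos j\omega)\,d\omega-\operatorname{sgn}\big(\mathrm{Im}\,\hat G(\omega_0)\big)\int_U\sin j\omega\,d\omega .$$
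By the Riemann–Lebesgue lemma, $D_\chi(j)$ has a positive limit as $|j|\to\infty$.

Suppose that $j\ne0$ and $\Delta_{\mu_0}(j)=0$. Then $\mu_0$ has finite support, so we are in the first case of Step 3 and $\mu_0=\mu$. It follows that $j\omega_0\in2\pi\mathbb Z$. The second integral vanishes, and $D_\chi(j)>0$.

Thus $D_\chi(j)\le0$ for only finitely many $j\neq0$, and $\Delta_{\mu_0}(j)>0$ for each of them. For large $b>0$, therefore,
$$\inf_{j\ne0}\big(D_\chi(j)+b\Delta_{\mu_0}(j)\big)>0.$$
Rescale $\chi$ and $b$ so that this infimum is at least $1$, and put
$$\nu:=\nu_1+(C_1+1)x^2\chi,\qquad C_0:=2b(C_1+1).$$
By (17), for $j\ne0$,
$$D_\nu(j)+C_0x^2\Delta_\nu(j)\ge-C_1x^2+(C_1+1)x^2\big(D_\chi(j)+b\Delta_{\mu_0}(j)\big)\ge x^2 .$$
The bounds on the mass and density of $\nu$ hold for small $x$. ∎

## Appendix B. Proof of Lemma 7

Fix $z\in\mathbb R^K$ with $\|z\|_1=1$, and let $\mathcal E=\{s\in\{-1,1\}^K:\langle s,z\rangle\ge2\beta\}$. Let $\mathbb P$ be the uniform distribution on $\{-1,1\}^K$. Let $\mathbb Q$ be the product distribution under which $s_k$ has mean $3\beta\operatorname{sgn}z_k$.

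Under $\mathbb Q$, the variable $\langle s,z\rangle$ has mean $3\beta$ and is at most $1$. Hence $\mathbb Q(\mathcal E)\ge\beta$. The Cauchy–Schwarz inequality gives
$$\beta^2\le\mathbb P(\mathcal E)\,\mathbb E_{\mathbb P}\big[(d\mathbb Q/d\mathbb P)^2\big]\le\mathbb P(\mathcal E)\,e^{9\beta^2K}.$$

The unit sphere of $\|\cdot\|_1$ has a $\beta$-net, in that norm, with at most $(3/\beta)^K$ points. Draw $\lceil e^{10\beta^2K}\rceil$ words independently from $\mathbb P$. The probability that some point $z$ of the net has $\langle s,z\rangle<2\beta$ for all the drawn words is at most
$$(3/\beta)^K\exp\big(-\beta^2e^{\beta^2K}\big).$$
This is less than one for large $K$.

For a successful draw, the net property gives $\max_s\langle s,z\rangle\ge\beta$ on the whole sphere. Add the word $(1,\dots,1)$ and the negatives of all words. For large $K$, the resulting set has at most $e^{11\beta^2K}$ elements. ∎
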